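# A Short Proof that the Interval Decomposition of the Global Cardinality Constraint Achieves Range Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Katsirelos, Narodytska, Quimper and Walsh decomposed the global cardinality constraint, GCC, into interval membership constraints and sums. They proved that domain consistency on the former and bound consistency on the latter achieve range consistency on GCC. For $n$ variables and $d$ values, this takes $O(nd^3)$ time along a branch of the search tree. We give a short, self-contained proof that builds the required supports from the bounds of the counting variables. The same construction proves their conjecture that bound consistency on their decomposition of SAME achieves bound consistency on SAME.

## 1 Introduction

The GCC constraint limits, from below and from above, how often each value is used. Its propagators are usually based on flows or matchings. Bessiere et al. [2009] showed that range consistency needs no such algorithm. It is enough to count the variables that fall in each interval of values and to link the counts by ternary sums. This is their Theorem 3, and it is restated as Theorem 2 below.

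Their proof, the only earlier one we know, starts from three lemmas of Quimper et al. [2005]. These describe failure and pruning in terms of arbitrary sets of values. There are then four cases, since failure and pruning can each be caused by upper or by lower bounds. In each case the set is cut into intervals. For lower bounds, a sequence of propagation steps is also traced through the sums.

We look only at the fixpoint. To support a value $v$, consider the variables that count the prefixes $[1,t]$. *Take their minimum for $t<v$ and their maximum for $t\geq v$.* The successive differences of these numbers are the occurrence counts of an assignment that meets all the lower bounds. Moving variables off overfull values then meets the upper bounds too. One elementary lemma both finds the assignment and repairs it.

This approach has three advantages. First, it needs no characterization of failure or pruning, and it imports no result, not even Hall's theorem. Second, it has no separate argument for failure and follows no sequence of propagation steps. Third, it carries over to the SAME constraint, for which Bessiere et al. left bound consistency as a conjecture.

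## 2 Formal Background

The variables $X_1,\ldots,X_n$ take integer values in $[1,d]$. A variable $X$ has domain $dom(X)$, bounds $\min X$ and $\max X$, and range $range(X)=[\min X,\max X]$. The letter $I$ always denotes a nonempty interval within $[1,d]$. For a vector $c=(c_1,\ldots,c_d)$, let $c(I)=\sum_{w\in I}c_w$. For an assignment $x=(x_1,\ldots,x_n)$, let $\#_w(x)$ be the number of indices $i$ with $x_i=w$.

A *support* on a constraint is a satisfying assignment drawn from the domains. A *bound support* is one drawn from the ranges. The constraint is:

- *domain consistent* (DC) if every value of every domain occurs in a support;
- *range consistent* (RC) if every such value occurs in a bound support;
- *bound consistent* (BC) if both bounds of every variable occur in bound supports.

Propagation deletes values that violate the chosen property. It either *fails*, by emptying a domain, or reaches a *fixpoint* with all domains nonempty.

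A decomposition *achieves RC* if propagating it loses no solution and the global constraint is RC at every fixpoint. An RC propagator computes the largest range consistent subdomains. Such a decomposition therefore deletes every value that this propagator deletes, and fails whenever it fails. Achieving BC is defined likewise. No decomposition below loses a solution, since each solution extends to the auxiliary variables by giving them their intended values. So we need only study fixpoints.

As in [Bessiere et al., 2009], running times are totals along one branch of the search tree. After its first call, a constraint is woken only by a change to one of its variables, and is told of that change.

## 3 ALL-DIFFERENT constraint

We begin with Hall's condition for intervals, in a form that allows capacities and controls how occurrence counts decrease. The proof is the classical augmenting path argument.

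**Lemma 1.** *Let $D_1,\ldots,D_n$ be nonempty intervals within $[1,d]$, and let $S(I)=|\{i : D_i\subseteq I\}|$. Let $c$ be an integer vector with $S(I)\leq c(I)$ for all $I$. Then for every $x\in D_1\times\cdots\times D_n$ there is a $y\in D_1\times\cdots\times D_n$ with*
$$\min(\#_w(x),c_w)\ \leq\ \#_w(y)\ \leq\ c_w\qquad\text{for all } w.$$

**Proof:** Start with $y=x$, and suppose $\#_w(y)>c_w$ for some $w$. For each $i$, draw an arc from $y_i$ to every value of $D_i$. Let $R$ be the set of values reachable from $w$, including $w$. An arc from $s$ to $t$ comes with arcs from $s$ to all values in between, so $R$ is an interval. Since $y_i\in R$ implies $D_i\subseteq R$,
$$\sum_{r\in R}\#_r(y)\leq S(R)\leq c(R).$$
Hence some $w'\in R$ has $\#_{w'}(y)<c_{w'}$.

Take a simple path from $w$ to $w'$. Its arcs have distinct tails, so they come from distinct variables. Move each of these variables along its arc. The count of $w$ falls by one, that of $w'$ rises by one, and the others are unchanged. The total excess over $c$ has decreased, so repeating this step removes it. A count falls only while it exceeds its capacity, which gives the lower bound. $\Box$

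The decompositions of Bessiere et al. all have a 0/1 variable $A_{iI}$ for each $i$ and $I$, subject to
$$A_{iI}=1\iff X_i\in I. \tag{1}$$
We use just two consequences of DC on (1):

- **(F1)** If $range(X_i)\subseteq I$, then $A_{iI}$ is fixed to 1.
- **(F2)** If $v\in dom(X_q)$ and $v\in I$, then $1\in dom(A_{qI})$.

To maintain DC on (1), count the values of $dom(X_i)$ inside and outside $I$, and prune $A_{iI}$ when a count reaches zero. When $A_{iI}$ becomes fixed, prune $dom(X_i)$ in a single sweep. This costs $O(d)$ per constraint along a branch, and $O(nd^3)$ in all.

As a warm-up, consider ALL-DIFFERENT, which requires the $X_i$ to be distinct. Its decomposition consists, for the intervals with $|I|\leq n$, of (1) and
$$\sum_{i=1}^n A_{iI}\leq |I|. \tag{2}$$

**Theorem 1** (Bessiere et al., 2009, Theorem 1)**.** *DC on (1) and (2) achieves RC on ALL-DIFFERENT, and costs $O(nd^3)$ along a branch.*

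**Proof:** At a fixpoint, let $v\in dom(X_q)$. Put $D_q=\{v\}$ and $D_i=range(X_i)$ for $i\neq q$. If $|I|\leq n$, then by (F1) and (F2), constraint (2) has a support with $A_{iI}=1$ whenever $D_i\subseteq I$. So $S(I)\leq|I|$, which also holds trivially if $|I|>n$. Lemma 1 with unit capacities gives a bound support for $X_q=v$. Each constraint (2) needs a counter and one sweep, at cost $O(n)$, so the cost of (1) dominates. $\Box$

## 4 GCC constraint

Given integers $0\leq l_w\leq u_w$ for each value $w$, an assignment $x$ satisfies GCC if $l_w\leq\#_w(x)\leq u_w$ for all $w$. The decomposition has a counting variable $N_I$ for every $I$, with initial domain $[l(I),u(I)]$, and requires $N_{[1,d]}=n$. Its constraints are (1), for all $i$ and $I$, together with
$$N_I=\sum_{i=1}^n A_{iI}\qquad\text{for all } I, \tag{3}$$
$$N_{[1,t]}=N_{[1,k]}+N_{[k+1,t]}\qquad\text{for } 1\leq k<t\leq d. \tag{4}$$

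The following lemma is the key step. It gives all intervals through a chosen value at least their maximum count simultaneously, while keeping the total equal to $n$.

**Lemma 2.** *Suppose the domains are nonempty, the constraints (4) are BC, and $N_{[1,d]}=n$. For every $v\in[1,d]$ there is an integer vector $c$ with $c([1,d])=n$ and*
$$c(I)\ \geq\ \begin{cases}\max N_I&\text{if } v\in I,\\ \min N_I&\text{if } v\notin I.\end{cases}$$

**Proof:** Write $P_t=N_{[1,t]}$, and let $P_0$ be the constant 0. Define
$$p_t=\begin{cases}\min P_t&\text{if } t<v,\\ \max P_t&\text{if } t\geq v,\end{cases}\qquad\qquad c_t=p_t-p_{t-1}.$$
Then $c([1,d])=p_d-p_0=n$. Let $I=[k+1,t]$. The equation $P_t=P_k+N_I$ is BC, as it is either one of (4) or, for $k=0$, an identity.

- If $t<v$, a bound support for $\min P_t$ gives $c(I)=\min P_t-\min P_k\geq\min N_I$.
- If $v\leq k$, a bound support for $\max P_k$ gives $c(I)=\max P_t-\max P_k\geq\min N_I$.
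- If $k<v\leq t$, a bound support for $\max N_I$ gives $c(I)=\max P_t-\min P_k\geq\max N_I$. $\Box$

We can now prove the main theorem.

**Theorem 2** (Bessiere et al., 2009, Theorem 3)**.** *DC on (1) together with BC on (3) and (4) achieves RC on GCC, and costs $O(nd^3)$ along a branch.*

**Proof:** At a fixpoint, let $v\in dom(X_q)$. Put $D_q=\{v\}$ and $D_i=range(X_i)$ for $i\neq q$, and define $S$ as in Lemma 1. Then
$$S(I)\ \leq\ \begin{cases}\max N_I&\text{if } v\in I,\\ \min N_I&\text{if } v\notin I.\end{cases} \tag{5}$$
Indeed, by (F1), $A_{iI}$ is fixed to 1 for every $i\neq q$ counted by $S(I)$. If $v\in I$, then $1\in dom(A_{qI})$ by (F2), and a bound support for $A_{qI}=1$ on (3) gives the first line. If $v\notin I$, then $q$ is not counted, and a bound support for $\min N_I$ on (3) gives the second.

Take $c$ from Lemma 2. By (5), $S(I)\leq c(I)$ for all $I$. Lemma 1, started from any assignment, gives $x\in D_1\times\cdots\times D_n$ with $\#_w(x)\leq c_w$ for all $w$. Both sides sum to $n$, so
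$$\#_w(x)=c_w\geq\min N_{[w,w]}\geq l_w .$$
By (5) again, $S(I)\leq\max N_I\leq u(I)$ for all $I$. Lemma 1, started from $x$ with capacities $u$, gives $y\in D_1\times\cdots\times D_n$ with
$$l_w\leq\min(\#_w(x),u_w)\leq\#_w(y)\leq u_w .$$
Thus $y$ is a bound support for $X_q=v$, and GCC is RC.

It remains to bound the cost. The constraints (1) take $O(nd^3)$, as shown in Section 3. Constraint (3) lets us restrict each $N_I$ to $[0,n]$ at the outset, so each of the $O(d^2)$ constraints (3) and (4) is woken $O(n)$ times. A call to (4) takes constant time. So does a call to (3), if we count the summands fixed to 0 and to 1, except for one $O(n)$ sweep when the remaining summands become forced. The sums therefore cost $O(nd^2)$, and the total is $O(nd^3)$. $\Box$

**Example 1.** *Let $X_1\in[1,2]$, $X_2\in[2,3]$ and $X_3\in[1,4]$, with $l=(0,0,0,1)$ and $u=(1,1,1,1)$. Propagation sets $X_3=4$ and leaves the bounds below. To support $X_1=2$, we select the bold entries.*

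| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\min N_{[1,t]}$ | **0** | 1 | 2 | 3 |
| $\max N_{[1,t]}$ | 1 | **2** | **2** | **3** |
| $c_t$ | 0 | 2 | 0 | 1 |

*The first use of Lemma 1 gives $x=(2,2,4)$, which meets the lower bounds but uses the value 2 too often. The second moves $X_2$ to 3, giving the bound support $y=(2,3,4)$.*

If only BC is wanted, Bessiere et al. replace (1) by cheaper constraints. These use 0/1 variables $B_{it}$ for $0\leq t\leq d$, with $B_{i0}$ fixed to 0:
$$B_{it}=1\iff X_i\leq t, \tag{6}$$
$$A_{i[s,t]}=1\iff(B_{i,s-1}=0\ \wedge\ B_{it}=1). \tag{7}$$

**Theorem 3** (Bessiere et al., 2009, Theorem 4)**.** *BC on (3), (4), (6) and (7) achieves BC on GCC, and costs $O(nd^2)$ along a branch.*

**Proof:** The previous proof applies once we check (F1), and (F2) for $v$ a bound of $X_q$. Let $I=[s,t]$. If $range(X_i)\subseteq I$, then (6) fixes $B_{i,s-1}=0$ and $B_{it}=1$, so (7) fixes $A_{iI}=1$. If $v=\min X_q$ lies in $I$, then (6) fixes $B_{q,s-1}=0$ and ensures $1\in dom(B_{qt})$. A bound support for $B_{qt}=1$ on (7) then has $A_{qI}=1$. If $v=\max X_q$ lies in $I$, then $B_{qt}$ is fixed to 1, and we use a bound support for $B_{q,s-1}=0$ instead.

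The $O(nd)$ constraints (6) cost $O(d)$ each, and the $O(nd^2)$ constraints (7) cost $O(1)$ each. The sums cost $O(nd^2)$ as before. $\Box$

## 5 Other global constraints

The constraint SAME$([X_1,\ldots,X_n],[Y_1,\ldots,Y_n])$ of Beldiceanu et al. [2004] holds if every value occurs equally often in the two sequences. Bessiere et al. decompose it by posting (1) and (3) once for each sequence. The two copies have separate 0/1 variables but share the counting variables $N_I\in[0,n]$, which are linked by (4). The first assertion below is their conjecture, of which we know no earlier proof.

**Theorem 4.** *BC on this decomposition achieves BC on SAME. If DC is also enforced on both copies of (1), it achieves RC.*

**Proof:** Consider a fixpoint. By symmetry, it suffices to support $X_q=v$, where $v$ is a bound of $X_q$ in the first case and any value of $dom(X_q)$ in the second. BC on (1) already gives (F1), and gives (F2) when $v$ is a bound. So in both cases (5) holds for the $X$ variables, and (F1) and (3) force $N_{[1,d]}=n$.

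Take $c$ from Lemma 2. As in Theorem 2, Lemma 1 gives an assignment $x$ within the ranges such that $x_q=v$ and $\#_w(x)=c_w$ for all $w$. By (F1) and (3), at most $\min N_I\leq c(I)$ of the ranges of the $Y$ variables lie inside $I$. So Lemma 1 also gives an assignment $y$ within these ranges with $\#_w(y)\leq c_w$ for all $w$. Equality holds because both sides sum to $n$. Hence $(x,y)$ is a bound support. $\Box$

## 6 Other Related Work

Lemma 1 is standard matching theory. It combines the theorem of Hall [1935], specialized to intervals, with the fact that augmentation keeps covered vertices covered, in the spirit of Mendelsohn and Dulmage [1958]. Régin [1996] introduced flow methods for GCC. Treating its lower and upper bounds separately, as our two uses of Lemma 1 do, is an idea found in Quimper et al. [2005].

Lemma 2 is related to the theory of difference constraints. Dechter et al. [1991] showed that in a consistent simple temporal network the earliest times form a solution, as do the latest times. It is also known that bounds propagation decides the satisfiability of such constraints; see Kletzander et al. [2026] for a recent account. Brand et al. [2007] used prefix sums and difference constraints to encode SEQUENCE. The step we add is the switch from minima to maxima at $v$, which makes room for a prescribed assignment $X_q=v$.

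Sums of the form (4) reappear in decompositions of NVALUE [Bessiere et al., 2010a] and of overlapping ALL-DIFFERENT constraints [Bessiere et al., 2010b]. Lemma 1 of the latter paper uses bound inequalities like those in our Lemma 2. There they are chained together to show that a violated Hall condition causes failure.

## 7 Conclusions

At a fixpoint of the interval decomposition, the bounds of the prefix counts supply occurrence counts that accommodate any chosen remaining value. This observation and one augmenting path lemma prove that the GCC decomposition achieves range consistency, and that its cheaper variant achieves bound consistency, with the original running times. They also prove the conjecture for SAME. It would be interesting to know whether the same construction shortens the proofs for NVALUE and for overlapping ALL-DIFFERENT constraints.
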